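# On Incentive Compatibility With an Exit Option: A Short Proof of the Zhang–Zhu Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhu gave a sufficient condition for dynamic incentive compatibility in a finite-horizon Markovian principal-agent model in which the agent chooses both what to report and when to exit. The condition builds the payments from two potential functions subject to three inequalities. This paper proves their theorem by a short backward induction, which shows that one of the potentials is the agent's value function. The proof needs neither optimal stopping theory nor a separate one-shot deviation principle. It also dispenses with their full-support, stochastic-dominance and single-crossing hypotheses, and with their formula for the exit price. If that formula is imposed as well, the state spaces are intervals, and utility has a uniformly bounded derivative in the state, then the exit price vanishes and the two potentials coincide. For such mechanisms we recover their integral formulas, up to additive constants, and revenue equivalence.

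**Keywords:** dynamic mechanism design · exit option · potential functions · verification argument

## 1 Introduction

A principal (she) who cannot observe the information of an agent (he) must arrange her payments so that he is willing to reveal it. When the information arrives over time, a lie today changes the terms that he faces tomorrow. When he may also end the relationship, he can combine a sequence of lies with a well-timed departure. An incentive-compatible mechanism has to withstand all such combinations.

Zhang and Zhu (2022), hereafter ZZ, have studied this problem in a Markovian environment. Their main theorem, Proposition 2, constructs three payment rules from a stopping potential and a continuation potential. It asserts that the mechanism is dynamic incentive-compatible when the increments of the potentials are bounded by certain length functions. Their proof passes through a one-shot deviation principle (Proposition 1), a representation by marginal values and its monotonicity (Lemmas 1 and 2), and a reformulation of the constraints (Lemma 3). It ends with a chain of estimates on suprema and infima over horizons (Appendix E).

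We observe that the agent's stopping problem never has to be solved. By construction, reporting truthfully until the last period earns exactly the continuation potential. The length inequalities then say that no first move, whether it stops or continues, is worth more than that potential. Backward induction extends this bound to all plans. This proves the whole theorem under fewer hypotheses (Proposition 1 below). The complete argument is in Appendix A and uses no earlier result.

Two supplements, on which that proof does not depend, clarify the reach of the theorem. First, the printed condition rules out positive exit prices, because it also applies to truthful reports. Proposition 2 shows that the argument survives when the condition is imposed on false reports only, which allows positive exit prices. Second, Proposition 3 treats the two companion results of ZZ, their Propositions 3 and 4. We prove them for mechanisms that satisfy the printed condition, under a differentiability assumption and with the potentials determined up to additive constants.

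### 1.1 Related Work

The model and the theorem belong to ZZ. The same authors have developed related conditions for data markets (Zhang and Zhu 2021) and for several agents with off-menu actions (Zhang and Zhu 2023). We know of no proof of the original theorem other than theirs. Kruse and Strack (2015) have shown how transfers that depend only on the stopping date implement stopping rules.

The tools used here are classical. Reading incentive constraints as inequalities between potentials and lengths goes back to Rochet (1987); see also Heydenreich et al. (2009). Bounding every policy by a function that satisfies the Bellman inequalities is the verification argument of dynamic programming (Blackwell 1965; Puterman 1994). The telescoping of potentials is familiar from reward shaping (Ng et al. 1999). The envelope step in Appendix C is the standard one (Milgrom and Segal 2002).

In dynamic mechanism design, Pavan et al. (2014, Supplement, Lemma S.1) have proved a one-stage deviation principle. H. Zhang and Conitzer (2021) have combined single-step reporting constraints with a lower bound on onward utility that removes the incentive to leave. This is the closest precedent for our treatment of exit. Our contribution is to notice that the hypotheses of ZZ already have this form, with the continuation potential as the onward utility.

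### 1.2 Organization

Sections 2 and 3 recall the model and the notion of incentive compatibility. Section 4 states the results, Section 5 works through two examples, and Section 6 concludes. The appendices contain the proofs.

## 2 Dynamic Environment

Let $\mathbb T=\{1,\dots,T\}$ and $\mathbb T_t=\{t,\dots,T\}$, and let $\delta\in(0,1]$ be the discount factor. In period $t$ the agent privately observes a state $\theta\in\Theta_t$, sends a report $m\in\Theta_t$, and either stops or continues. He must stop at $T$. In ZZ each $\Theta_t$ is a compact interval. Our Propositions 1 and 2 hold for arbitrary measurable state spaces.

Let $h$ be the history of earlier reports. A mechanism $\{\alpha,\phi,\xi,\rho\}$ gives the agent the allocation $\alpha_t(m|h)$, from which he derives the discounted utility

$$v_t(\theta,m|h)\equiv\delta^t u_{1,t}\big(\theta,\alpha_t(m|h)\big).$$

In present value, he is paid $\delta^t\phi_t(m|h)$ if he continues and $\delta^t\xi_t(m|h)+\rho(t)$ if he stops. The *exit price* $\rho$ depends only on the date, and the model requires $\rho(T)=0$.

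The next state is drawn from a kernel that depends on the current true state and on the allocations so far. These allocations are determined by $(h,m)$. The agent's future therefore depends on the past only through the *node* $(t,h,\theta)$, whether or not the reports in $h$ were true. For a function $w$ of the next node, we write $\mathbb E^{\theta,m}[w]$ for the expectation of $w(\tilde\theta_{t+1}|h,m)$ when the current state is $\theta$ and the report is $m$.

From now on we suppress $h$. Every function of a node may depend on it, and every condition is imposed for all $h$. As is implicit in ZZ, all maps are measurable and the expectations in the definitions exist and are finite.

## 3 Implementability

A *plan* $(\sigma,\tau)$ consists of a reporting strategy $\sigma$ and a stopping time $\tau$, both of which may use everything the agent has observed. The truthful strategy is denoted by $\sigma^*$. From a node in period $t$, a plan with reports $m_s$ earns

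$$J_t(\theta;\sigma,\tau)=\mathbb E\Big[\sum_{s=t}^{\tau}v_s(\tilde\theta_s,m_s)+\sum_{s=t}^{\tau-1}\delta^s\phi_s(m_s)+\delta^\tau\xi_\tau(m_\tau)+\rho(\tau)\Big].\tag{1}$$

Payoffs from earlier periods are sunk at the node, so we omit them from both sides of every comparison.

Let $V_t(\theta;\sigma)=\sup_\tau J_t(\theta;\sigma,\tau)$. If $\sigma$ reports $m$ at the node, the values of stopping and of continuing are

$$\begin{aligned}U_{S,t}(\theta;\sigma)&=v_t(\theta,m)+\delta^t\xi_t(m)+\rho(t),\\ U_{\bar S,t}(\theta;\sigma)&=v_t(\theta,m)+\delta^t\phi_t(m)+\mathbb E^{\theta,m}\big[V_{t+1}(\cdot\,;\sigma)\big].\end{aligned}\tag{2}$$

Terms involving $U_{\bar S,t}$ are omitted when $t=T$.

**Definition 1** (ZZ, Definition 4). A mechanism is *dynamic incentive-compatible* (DIC) if, at every node and for every $\sigma$,

$$\max\big\{U_{S,t}(\theta;\sigma^*),\,U_{\bar S,t}(\theta;\sigma^*)\big\}\ \ge\ \max\big\{U_{S,t}(\theta;\sigma),\,U_{\bar S,t}(\theta;\sigma)\big\}.\tag{3}$$

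ZZ write the supremum in $V_t$ over $\tau\in\mathbb T_t$, whereas their Bellman equation corresponds to a supremum over stopping times. Proposition 1 and its proof are valid under either reading.

## 4 Characterization of Incentive Compatibility

For a fixed date $\tau\in\mathbb T_t$, let $Q_t(\theta,m;\tau)$ be the payoff (1) from reporting $m$ now, reporting truthfully afterwards, and stopping at $\tau$. The *length functions* are

$$\ell_t(m,\theta;\tau)\equiv Q_t(m,m;\tau)-Q_t(\theta,m;\tau).\tag{4}$$

The current payment cancels in this difference. Hence (4) is the function $\ell^\alpha_{\bar S,t}$ of ZZ, and $\ell_t(m,\theta;t)=v_t(m,m)-v_t(\theta,m)$ is their $\ell^\alpha_{S,t}$.

We write $S_t$ for their stopping potential $\beta^\alpha_{S,t}$ and $B_t$ for their continuation potential $\beta^\alpha_{\bar S,t}$. Both are real functions of the node. Put $g_t\equiv B_t-S_t$. Given thresholds $\eta(t)\in\Theta_t$, ZZ define the payments by

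$$\delta^t\phi_t(m)=B_t(m)-\mathbb E^{m,m}[B_{t+1}]-v_t(m,m)\qquad(t<T),\tag{5}$$

$$\delta^t\xi_t(m)=S_t(m)-v_t(m,m),\tag{6}$$

$$\rho(t)=\delta^{-t}\,\mathbb E\Big[\sum_{s=t}^{T-1}\Big(g_s\big(\tilde\theta_s\vee\eta(s)\big)-g_{s+1}\big(\tilde\theta_{s+1}\vee\eta(s+1)\big)\Big)\Big].\tag{7}$$

The expectation in (7) refers to truthful play started from $\tilde\theta_t=\eta(t)$.

Let $r_t\equiv\max_{\tau\in\mathbb T_t}\rho(\tau)$, so that $r_t\ge\rho(T)=0$. The conditions of ZZ are that, for all $t$, $\theta$ and $m$,

$$S_t(m)-S_t(\theta)\le\ell_t(m,\theta;t),\tag{8}$$

$$B_t(m)-B_t(\theta)\le\min_{\tau\in\mathbb T_t}\ell_t(m,\theta;\tau)-r_t,\tag{9}$$

$$B_t\ge S_t,\qquad B_T=S_T.\tag{10}$$

Their theorem states that (5)–(10) imply DIC. Besides integrability, it assumes that the kernels have full support and are monotone in first-order stochastic dominance. It also assumes the single-crossing condition that $g_t(\theta)-\mathbb E^{\theta,\theta}[g_{t+1}]$ is non-decreasing in $\theta$.

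Of the inequalities contained in (9), we need only the one with $\tau=T$:

$$B_t(m)-B_t(\theta)\le\ell_t(m,\theta;T)-r_t.\tag{11}$$

**Proposition 1.** *Let $\phi$ and $\xi$ be given by (5) and (6), and let $\rho$ be any exit price with $\rho(T)=0$. Suppose that (8), (10) and (11) hold. Then, from every node, no plan earns more than $B_t(\theta)$, and truthful reporting until $T$ earns exactly $B_t(\theta)$. Moreover, $\sigma^*$ maximizes each of $U_{S,t}$ and $U_{\bar S,t}$, so the mechanism is DIC.*

*Proof.* Given in Appendix A.

Since (9) implies (11), Proposition 1 contains the theorem of ZZ. Section 5 shows that it is strictly more general.

Setting $m=\theta$ in (9) or (11) gives $\rho\le0$. One may prefer to impose the margin $r_t$ on false reports only. The same method handles that variant.

**Proposition 2.** *Let $V_t$ be the supremum over stopping times. Suppose that the hypotheses of Proposition 1 hold, except that (11) is required only for $m\ne\theta$. Then the mechanism is DIC, and $B_t\le V_t(\cdot\,;\sigma^*)\le B_t+r_t$.*

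*Proof.* Given in Appendix B.

We turn to the companion results. They involve the derivative of the truthful payoff,

$$\gamma_t(\tau,\theta)\equiv\frac{d}{d\theta}\,Q_t(\theta,\theta;\tau).$$

ZZ assume that utility is Lipschitz in the state, and they differentiate it in their envelope formula. We use this regularity in the following explicit form.

**Assumption 1.** Each $\Theta_t$ is a compact interval, and $u_{1,t}(\cdot,a)$ is differentiable with $|\partial_1u_{1,t}(\theta,a)|\le L$ for all $t$, $\theta$ and $a$.

**Proposition 3.** *Suppose that Assumption 1 and (5)–(10) hold.*

*(i) We have $\rho=0$ and $B_t=S_t$. Moreover, $Q_t(\theta,\theta;\tau)=B_t(\theta)$ for all $\tau\in\mathbb T_t$.*

*(ii) For every $\tau\in\mathbb T_t$ and almost every $\theta$, $\gamma_t(\tau,\theta)=\delta^t\partial_1u_{1,t}(\theta,\alpha_t(\theta))$. For any base point $\theta_\epsilon\in\Theta_t$,*

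$$S_t(\theta)-S_t(\theta_\epsilon)=\int_{\theta_\epsilon}^{\theta}\gamma_t(t,x)\,dx,\qquad B_t(\theta)-B_t(\theta_\epsilon)=\max_{\tau\in\mathbb T_t}\int_{\theta_\epsilon}^{\theta}\gamma_t(\tau,x)\,dx.\tag{12}$$

*(iii) If two mechanisms with the same $\alpha$ both satisfy (5)–(10), their total discounted payments differ by one constant, which is the same for every sequence of reports and every exit date.*

*Proof.* Given in Appendix C.

Part (i) shows how restrictive the printed condition is. Under Assumption 1 it leaves a truthful agent indifferent among all exit dates, and the single-crossing condition holds automatically.

Part (ii) is Proposition 3 of ZZ with the constants of integration displayed. These cannot be dropped, because adding one number to all the potentials preserves (5)–(10) once $\xi$ is adjusted by (6).

Part (iii) is a pathwise form of their Proposition 4. That proposition does not repeat conditions (8)–(10), and we read them as carried over from their Proposition 3. The first example below shows that it fails if they are simply omitted.

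## 5 Case Study

**A persistent state.** Let $T=2$, $\delta=1$ and $\Theta_1=\Theta_2=[0,1]$. Let the allocation be constant, and let $u_{1,t}(\theta,a)=\theta$. Given the first state $x$, let the second state $y$ have density $1+(x-\frac12)(2y-1)$. This kernel has full support, is stochastically increasing in $x$, and has mean $\frac5{12}+\frac x6$.

Condition (8) at $t=2$ forces $S_2(y)-y$ to be independent of $y$, so $\xi_2$ does not depend on the second report. Consequently

$$\ell_1(m,x;1)=m-x,\qquad \ell_1(m,x;2)=\tfrac76(m-x).$$

Condition (9) would require both $B_1(1)-B_1(0)\le1$ and $B_1(0)-B_1(1)\le-\frac76$. Thus no potentials satisfy (8)–(10). On the other hand,

$$S_2(y)=B_2(y)=y,\qquad S_1(x)=x,\qquad B_1(x)=\tfrac76x,\qquad\rho=0$$

satisfy (8), (10) and (11), so Proposition 1 applies.

Here $\gamma_1(1,\cdot)=\gamma_2(2,\cdot)=1$ and $\gamma_1(2,\cdot)=\frac76$. The right-hand sides of (12) with base point $0$ give the potentials just displayed. With base point $1$ they give $S_t(\theta)=B_t(\theta)=\theta-1$ in both periods. In either case the payments (5) and (6) make truthful play until $T$ worth $B_1(x)$, by (A1) below. The two expected total payments therefore differ by $1+\frac x6$, which is not constant. The integral formulas alone do not give revenue equivalence.

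**A positive exit price.** Let $T=2$, $\delta=1$, $\Theta_1=\{0,1\}$, $\alpha_1(m)=m$, $u_{1,1}(\theta,a)=\theta a$ and $u_{1,2}=0$. Take $S_1=S_2=B_2=0$, $B_1(\theta)=\theta/2$ and $\rho(1)=\frac14$.

For both horizons, $\ell_1(1,0;\tau)=1$ and $\ell_1(0,1;\tau)=0$. Conditions (8) and (10) hold. For the two false reports, (11) reads $\frac12\le\frac34$ and $-\frac12\le-\frac14$. Proposition 2 therefore gives DIC. A truthful agent earns $\frac14$ by stopping and $\theta/2$ by continuing, so the low state strictly prefers to exit and the high state strictly prefers to stay.

## 6 Conclusion

The sufficient condition of Zhang and Zhu is a verification theorem. The payments make the continuation potential attainable by truthful play, and the length inequalities make it an upper bound for every plan. Only two horizons enter the argument, namely stopping now and staying to the end. Imposing the inequalities at every horizon is unnecessary for incentive compatibility. Together with their exit price and Assumption 1, it makes a truthful agent indifferent about when to leave.

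## Appendix

### A Proof of Proposition 1

*Step 1: truthful play earns the potentials.* We claim that

$$Q_t(\theta,\theta;t)=S_t(\theta)+\rho(t),\qquad Q_t(\theta,\theta;T)=B_t(\theta).\tag{A1}$$

The first identity is (6). It gives the second at $t=T$, because $S_T=B_T$ and $\rho(T)=0$. If the second holds at $t+1$, then conditioning on the next state gives

$$Q_t(\theta,m;T)=v_t(\theta,m)+\delta^t\phi_t(m)+\mathbb E^{\theta,m}[B_{t+1}].\tag{A2}$$

For $m=\theta$ this equals $B_t(\theta)$, by (5).

*Step 2: the length inequalities bound each first move.* By (4) and (A1), conditions (8) and (11) read

$$Q_t(\theta,m;t)=S_t(m)+\rho(t)-\ell_t(m,\theta;t)\le S_t(\theta)+\rho(t),\tag{A3}$$

$$Q_t(\theta,m;T)=B_t(m)-\ell_t(m,\theta;T)\le B_t(\theta)-r_t.\tag{A4}$$

Taking $m=\theta$ in (A4) gives $r_t\le0$. Hence $r_t=0$ and $\rho(t)\le0$. By (10), the right-hand sides of (A3) and (A4) are both at most $B_t(\theta)$.

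*Step 3: no plan earns more than $B_t(\theta)$.* We use backward induction on $t$, over all nodes. Consider a plan whose current report is $m$. If it stops now, as it must when $t=T$, it earns $Q_t(\theta,m;t)$. If it continues, its remainder earns at most $B_{t+1}$ from each next node, so by (A2) it earns at most $Q_t(\theta,m;T)$. Step 2 bounds both quantities by $B_t(\theta)$.

Steps 1 and 3 give $V_t(\cdot\,;\sigma)\le B_t=V_t(\cdot\,;\sigma^*)$ for all $t$. Substituting in (2), we obtain

$$\begin{aligned}U_{S,t}(\theta;\sigma)&=Q_t(\theta,m;t)\le S_t(\theta)+\rho(t)=U_{S,t}(\theta;\sigma^*),\\ U_{\bar S,t}(\theta;\sigma)&\le Q_t(\theta,m;T)\le B_t(\theta)=U_{\bar S,t}(\theta;\sigma^*).\end{aligned}$$

These inequalities imply (3). ∎

### B Proof of Proposition 2

Relations (A1)–(A3) remain valid, and (A4) holds for $m\neq\theta$. By (A1), both $V_t(\theta;\sigma^*)$ and $U_{\bar S,t}(\theta;\sigma^*)$ are at least $B_t(\theta)$. We use the finite-horizon Bellman equation $V_t=\max\{U_{S,t},U_{\bar S,t}\}$. It then suffices to prove, by backward induction, that

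$$V_t(\theta;\sigma)\le V_t(\theta;\sigma^*)\le B_t(\theta)+r_t.$$

By (A3) and (10), $U_{S,t}(\theta;\sigma)\le U_{S,t}(\theta;\sigma^*)\le B_t(\theta)+r_t$. This settles $t=T$.

For $t<T$, let $\sigma$ report $m$. The induction hypothesis, (A2) and $r_{t+1}\le r_t$ give

$$U_{\bar S,t}(\theta;\sigma)\le Q_t(\theta,m;T)+r_t.$$

In particular, $U_{\bar S,t}(\theta;\sigma^*)\le B_t(\theta)+r_t$. If $m\ne\theta$, then (A4) gives $U_{\bar S,t}(\theta;\sigma)\le B_t(\theta)\le U_{\bar S,t}(\theta;\sigma^*)$. If $m=\theta$, the two strategies have the same current payoff and the same transition, so $U_{\bar S,t}(\theta;\sigma)\le U_{\bar S,t}(\theta;\sigma^*)$ by the induction hypothesis. Taking maxima completes the induction. ∎

### C Proof of Proposition 3

Fix $t$ and $h$. By (8), and by (9) with $\tau=t$ and $r_t\ge0$, both $w=S_t$ and $w=B_t$ satisfy

$$w(x)-v_t(x,m)\ge w(m)-v_t(m,m)\qquad\text{for all }x,m\in\Theta_t.$$

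Hence $w(m)-w(x)\le L|x-m|$ for all $x$ and $m$. So $w$ is Lipschitz, and it is the integral of its almost-everywhere derivative. The left-hand side of the display is minimized at $x=m$. At every interior point $m$ where $w$ is differentiable, it follows that

$$w'(m)=\delta^t\partial_1u_{1,t}\big(m,\alpha_t(m)\big).\tag{C1}$$

*(i)* By (C1), $g_t=B_t-S_t$ does not depend on the current state. The sum in (7) telescopes and $g_T=0$, so $\rho(t)=\delta^{-t}g_t(\eta(t))$. This is non-negative by (10), and it is non-positive by (9) with $m=\theta$. Thus $\rho=0$ and $g_t=0$.

Now $Q_\tau(\theta,\theta;\tau)=B_\tau(\theta)$ at every date $\tau$. The induction in Step 1 of Appendix A, started at $\tau$ in place of $T$, gives $Q_t(\theta,\theta;\tau)=B_t(\theta)$.

*(ii)* By (i), $\gamma_t(\tau,\cdot)=B_t'=S_t'$ almost everywhere, for every $\tau$. The formula for $\gamma_t$ is (C1), and (12) follows by integration.

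*(iii)* Label the two mechanisms $a$ and $b$. By (C1), the difference $B^a_t(\theta|h)-B^b_t(\theta|h)$ is a number $c_t(h)$ that does not depend on $\theta$. From (5), (6) and (i),

$$\delta^t(\phi^a_t-\phi^b_t)(m|h)=c_t(h)-c_{t+1}(h,m),\qquad \delta^t(\xi^a_t-\xi^b_t)(m|h)=c_t(h),$$

and both exit prices vanish. Along any sequence of reports, with any exit date, these differences sum to $c_1(\varnothing)$. ∎
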